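# Sharp Mean-Width Bounds for Smoothed Embeddings in Certified Few-Shot Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pautov et al. showed that Gaussian smoothing makes every unit-norm encoder $L$-Lipschitz with $L=\sqrt{2/(\pi\sigma^2)}$, and derived a robustness certificate for few-shot classification. This constant is optimal for a single direction of the embedding space. We prove that it is far from attainable in many directions at once. Averaged over the directions of any $k$-dimensional subspace, each attacked by its own perturbation of any given size, the constant is at most $1/(\sigma\sqrt k)$. We determine its exact value for all sufficiently large $k$; the case $k=1$ is the original theorem. We also show that the original bound holds, with the same $L$, for the Schatten $p$-norm of the Jacobian exactly when $p\ge\log2/\log(4/\pi)$. Finally, we find the largest radius that can be certified from the smoothed embedding, and the optimal order of the radius needed to reach $K$ different classes.

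## 1 Introduction

A prototypical few-shot classifier embeds its input and returns the class of the nearest prototype [1]. Pautov et al. [2] made such classifiers certifiably robust by replacing an encoder $f:\mathbb R^D\to\mathbb R^d$ with unit-norm outputs by

$$g(x)=\mathbb E\,f(x+\sigma Z),\qquad Z\sim\mathcal N(0,I_D).$$

Their main theorem states that $g$ is $L$-Lipschitz with $L=\sqrt{2/(\pi\sigma^2)}$. An embedding at distance $\gamma$ from the decision boundary is therefore certified within radius $\gamma/L$.

Later work replaced this linear bound by sharp nonlinear ones [3, 4, 5]. The extremal encoders for those bounds take two antipodal values, so all their variation lies along one line. The bounds nevertheless allow that same variation along every direction. This matters in few-shot learning, where one encoder serves many tasks and each pair of prototypes tests a different direction. We determine how much variation the directions can have together.

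**Our contributions are the following:**

- We extend the Lipschitz theorem of [2] from one direction to subspaces of any dimension $k$. The bound improves by a factor of order $\sqrt k$, and its constant is exact for all large $k$ (Theorem 1).
- We replace the operator norm in that theorem by the strongest Schatten norm for which the constant $L$ remains valid (Theorem 2).
- We give the optimal certificate based on $g(x)$, which can exceed those of [2, 4] by an unbounded factor (Theorem 3). We also bound the number of classes an adversary can reach, independently of both dimensions (Theorem 4).

## 2 Problem statement

### 2.1 Notation

An *encoder* is a measurable map $f:\mathbb R^D\to\mathbb R^d$ with $\|f(x)\|=1$ for all $x$. Its smoothing $g$ is infinitely differentiable, with Jacobian $J_g$. Unmarked norms of vectors and tensors are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\Phi$ is the standard normal distribution function. For $G\sim\mathcal N(0,I_k)$, put

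$$\mu_k=\mathbb E\|G\|=\frac{\sqrt2\,\Gamma((k+1)/2)}{\Gamma(k/2)},\qquad L_k=\frac{\mu_k}{k\sigma}.$$

Then $L_1=L$. The Gaussian Poincaré inequality and Jensen's inequality give $k-1\le\mu_k^2\le k$.

### 2.2 Few-shot classification

Fix distinct prototypes $c_1,c_2,\dots$, finitely many and at least two. Suppose that $c_1$ is the unique prototype nearest to $g(x)$. For $j\ne1$, put

$$u_j=\frac{c_1-c_j}{\|c_1-c_j\|},\qquad \tau_j=\tfrac12\langle u_j,c_1+c_j\rangle.$$

A vector $z$ has $c_1$ as its unique nearest prototype if and only if $\langle u_j,z\rangle>\tau_j$ for all $j\ne1$. The *margin* of $g(x)$ is its distance to the boundary of this cell:

$$\gamma=\min_{j\ne1}\big(\langle u_j,g(x)\rangle-\tau_j\big)=\min_{j\ne1}\frac{\|c_j-g(x)\|^2-\|c_1-g(x)\|^2}{2\|c_j-c_1\|}.$$

This distance is the adversarial embedding risk of [2]. The formula printed there squares the norm in the denominator and uses only the two nearest prototypes. Our comparisons use the distance itself.

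## 3 Randomized smoothing

### 3.1 Background

Write $t=\|\delta\|/\sigma$. Wu, Zhang and Huang [3] sharpened the Lipschitz bound to $\|g(x+\delta)-g(x)\|\le4\Phi(t/2)-2$. For a unit vector $u$, the Neyman–Pearson bound [6, 7] gives

$$\langle u,g(x+\delta)\rangle\ge2\Phi\Big(\Phi^{-1}\Big(\frac{1+\langle u,g(x)\rangle}2\Big)-t\Big)-1.\tag{1}$$

For unit-norm prototypes, (1) yields the radius $\sigma\Phi^{-1}((1+\gamma)/2)$ of Korzh et al. [4]. Neither bound improves with the dimension of the embedding space.

### 3.2 Randomized smoothing in many directions

We state the results here and prove them in the Appendix.

**Lipschitz-continuity in mean width.** Let $U\subseteq\mathbb R^d$ be a subspace and let $\theta$ be uniform on its unit sphere. Define

$$W_U(x,r)=\mathbb E_\theta\sup_{\|\delta\|\le r}\langle\theta,g(x+\delta)-g(x)\rangle.$$

The adversary chooses $\delta$ after seeing $\theta$. Geometrically, $2W_U(x,r)$ is the mean width of the set of reachable embeddings, projected onto $U$. A general $L$-Lipschitz map can have $W_U(x,r)=Lr$ in every dimension.

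**Theorem 1** (Mean width of the reachable set). *Let $f$ be an encoder and let $\dim U=k$.*

*(a) For all $x$ and $r>0$, we have $W_U(x,r)\le r/(\sigma\sqrt k)$.*

*(b) There is an absolute constant $k_0$ such that, if $k=1$ or $k\ge k_0$, then for all $x$ and $r>0$,*
$$W_U(x,r)\le L_k\,r.$$

*(c) For every $k\le\min(D,d)$, some encoder satisfies $W_U(0,r)/r\to L_k$ as $r\to0$. Thus $L_k$ cannot be lowered.*

**Remark 1.** If $U=\mathbb Ru$, then $2W_U(x,r)$ is the oscillation of $\langle u,g\rangle$ on the ball of radius $r$ about $x$. Taking $x$ to be the midpoint of two inputs shows that the case $k=1$ of (b) is equivalent to Theorem 1 of [2].

**Remark 2.** The variance certificate of Zhang and Frank [8], averaged over $\theta$, gives $W_U(x,r)\le\sqrt{(e^{r^2/\sigma^2}-1)/k}$. This is weaker than (a) at every radius. It exceeds the trivial bound $1$ beyond $r=\sigma\sqrt{\log(k+1)}$, whereas (a) is informative up to $r=\sigma\sqrt k$.

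**The spectrum of the Jacobian.** The theorem of [2] bounds the largest singular value of $J_g$ by $L$. The same constant bounds all the singular values together.

**Theorem 2** (Schatten bound). *Let $p_*=\log2/\log(4/\pi)=2.869\ldots$. For every encoder, every $x$ and every $p\ge p_*$, the singular values $s_i$ of $J_g(x)$ satisfy*
$$\Big(\sum_is_i^p\Big)^{1/p}\le\sqrt{\frac2{\pi\sigma^2}}.$$
*If $D,d\ge2$, this fails for some encoder whenever $0<p<p_*$.*

**Robust classification in the embedding space.** Bound (1) uses only the component of $g(x)$ along $u$. The other components also constrain the adversary, because they take up part of the unit norm of $f$. Let $\Lambda_t=e^{tZ_1-t^2/2}$. For $\|m\|<1$ and $\|u\|=1$, define

$$\Psi_t(m,u)=\max_{v\in\mathbb R^d}\big\{\langle v,m\rangle-\mathbb E\|v-\Lambda_tu\|\big\}.\tag{2}$$

If $\|g(x)\|=1$, then $f$ is constant almost everywhere and no perturbation changes $g$. We exclude this case.

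**Theorem 3** (Optimal robustness guarantee). *Let $m=g(x)$ and*
$$R=\sigma\sup\{t\ge0:\ \Psi_t(m,u_j)>\tau_j\text{ for all }j\ne1\}.$$

*(a) If $\|\delta\|<R$, then $c_1$ is the unique prototype nearest to $g(x+\delta)$. If $\|\delta\|>R$, this fails for some encoder with the same smoothed embedding $m$ at $x$.*

*(b) We have $R\ge\gamma/L$ and $R\ge\sigma\sqrt{\log\big(1+\gamma^2/(1-\|m\|^2)\big)}$.*

*(c) For unit-norm prototypes, $R\ge\sigma\Phi^{-1}((1+\gamma)/2)$. The inequality is strict if $m$ is not a multiple of any $u_j$.*

For fixed $\gamma<1$, the radii of [2, 4] stay constant as $\|m\|\to1$, while $R\to\infty$.

Beyond the certified radius the prediction may change, but Theorem 1 still limits what it can change to. Call a class *$\gamma$-reachable* within radius $r$ if some $g(x+\delta)$ with $\|\delta\|\le r$ is assigned to it with margin at least $\gamma>0$. Let $M_K$ be the expected maximum of $K$ independent standard normal variables, so that $M_K\sim\sqrt{2\log K}$.

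**Theorem 4** (Number of reachable classes). *For any encoder, input and prototypes, if $K\ge2$ classes are $\gamma$-reachable within radius $r$, then*
$$r\ge\sqrt2\,\sigma\gamma M_K.$$
*Conversely, for all $K\ge2$ and $\gamma\le1/4$, there are an encoder and prototypes with $K$ classes $\gamma$-reachable within radius $9\sigma\gamma\sqrt{\log K}$.*

So at most $\exp(O(r^2/(\sigma^2\gamma^2)))$ classes are $\gamma$-reachable. The volume bound obtained from Lipschitz-continuity is $(1+Lr/\gamma)^d$.

**Corollary 5** (False acceptance). *Let $d\ge3$, $\alpha\in(0,1)$ and*
$$0<r\le\sigma\sqrt d\,\Big(\tau-\sqrt{2\log(1/\alpha)/(d-2)}\Big).$$
*For every encoder and input, the unit prototypes $c$ with $\sup_{\|\delta\|\le r}\langle c,g(x+\delta)\rangle\ge\tau$ form at most an $\alpha$ fraction of the sphere.*

## 4 Certification protocol

Only Theorem 3 requires sampling. Let $\hat m$ be the mean of $n$ independent copies of $f(x+\sigma Z)$. Then $\mathbb E\|\hat m-m\|\le n^{-1/2}$, and changing one sample changes $\|\hat m-m\|$ by at most $2/n$. By the bounded differences inequality, with probability at least $1-\alpha$,

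$$\|\hat m-m\|\le e_n:=\frac{1+\sqrt{2\log(1/\alpha)}}{\sqrt n}.$$

To certify the radius $\sigma t$, find for each $j\ne1$ a vector $v_j$ such that

$$\langle v_j,\hat m\rangle-e_n\|v_j\|-\mathbb E\|v_j-\Lambda_tu_j\|>\tau_j.$$

On the event above, the left side is at most $\Psi_t(m,u_j)$. It is concave in $v_j$ and does not decrease when $v_j$ is projected onto $\operatorname{span}(\hat m,u_j)$. The search therefore has at most two variables and involves a one-dimensional integral. The failure probability is $\alpha$ for all radii and all sets of prototypes simultaneously.

## 5 Examples

The following numbers are evaluations of the formulas above.

Take unit-norm prototypes, $\gamma=0.3$ and $\|g(x)\|=0.95$. The radius of [2] is about $0.376\sigma$, and that of [4] is about $0.385\sigma$. Theorem 3(b) gives $R\ge0.80\sigma$.

Take $d=512$, as in [2], and an acceptance threshold $\tau=0.4$. For a prototype orthogonal to $g(x)$, the Lipschitz bound excludes false acceptance up to about $0.50\sigma$. Corollary 5 excludes it up to $5.3\sigma$ for $99.9\%$ of all unit prototypes.

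## 6 Limitations

We do not compute $k_0$, and the value our proof would give is very large. For $2\le k<k_0$, we only locate the optimal constant between $L_k$ and $1/(\sigma\sqrt k)$. These differ by a factor of at most $\sqrt{k/(k-1)}$. Theorem 4 and Corollary 5 use only part (a) of Theorem 1.

Theorem 3 is optimal among certificates that depend on $f$ through $g(x)$. Certificates that use the full output distribution or derivatives [8, 9, 10] can be larger. Corollary 5 concerns the uniform measure, which learned prototypes need not follow. We report no experiments.

## 7 Related work

The closest results are the Lipschitz theorem of [2], its sharp two-point form [3], and the applications of (1) to embeddings in [4, 5]. The second estimate in Theorem 3(b) is the radius of [8], with the variance bounded by $1-\|m\|^2$. Lagrangian duality is an established way to derive smoothing certificates [8, 11]. Theorem 3 applies it to the vector constraint $\|f\|=1$.

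The proof of Theorem 1(a) is Shannon's converse argument for lossy transmission [12], with the adversary as transmitter and $f$ as receiver. Zhong and Kalaj [13] prove sharp mean-width bounds for harmonic maps and for trimmed expectations of ball-valued random vectors. Integrating the latter over the level sets of a Gaussian likelihood ratio is another route to bounds like (a). The exact constant in (b) needs a further stability argument, which is the main technical step of this paper.

The constant $\mu_k^2/k$ behind Lemma 1 below is known from the rank-constrained Grothendieck problem [14]. Theorem 2 rests on an inequality of Alzer and Qiu for the perimeter of an ellipse [15], which we lift to every dimension.

## 8 Conclusion and future work

A smoothed encoder cannot use its worst-case sensitivity in many directions. We quantified this through the Jacobian and through the mean width of the reachable set, and we found the optimal certificate based on the smoothed embedding. We conjecture that Theorem 1(b) holds for every $k$. It also remains to measure these gains on trained encoders.

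## Appendix A. Proofs

By rescaling we take $\sigma=1$, and we write $t$ for the radius. Differentiating the Gaussian density gives $J_g(x)=\mathbb E[f(x+Z)Z^\top]$. For a random vector $X$, let $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

### A.1 Proof of Theorem 1

Translate $x$ to $0$ and project $f$ onto $U\cong\mathbb R^k$. From now on, $f$ takes values in the closed unit ball of $\mathbb R^k$. Since $\mathbb E\theta=0$, it suffices to bound

$$V=\mathbb E\langle\theta,g(\delta)\rangle$$

for every measurable $\delta=\delta(\theta)$ with $\|\delta\|\le t$. Indeed, a maximizer over a finite set of perturbations can be chosen measurably, and such sets can increase to a dense subset of the ball. We may assume $V>0$. Let $\Sigma=\operatorname{Cov}(\delta)$, so that $\operatorname{tr}\Sigma\le t^2$.

We use some standard facts about $\theta$. They follow by writing $G=\|G\|\theta$ with independent factors and using Gaussian moment bounds. First,

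$$\mathbb Ee^{\langle a,\theta\rangle}=\sum_{j\ge0}\frac{\|a\|^{2j}}{2^jj!\,k(k+2)\cdots(k+2j-2)}\le e^{\|a\|^2/(2k)},\tag{3}$$

and hence $\mathbb P(\theta_1\ge y)\le e^{-ky^2/2}$ for $y\ge0$. Second, for matrices $B,M$ and $p\ge2$,

$$\|B\theta\|_{L^p}\le C_p\frac{\|B\|_F}{\sqrt k},\qquad\Big\|\theta^\top M\theta-\frac{\operatorname{tr}M}k\Big\|_{L^4}\le C\frac{\|M\|_F}k.\tag{4}$$

**Lemma 1.** *Put $b_k=\mu_k/\sqrt k$. If $h$ takes values in the unit ball of $\mathbb R^k$, then $J=\mathbb E[h(Z)Z^\top]$ satisfies $\|J\|_F\le b_k$.*

*Proof.* Let $s_1,\dots,s_k$ be the singular values of $J$, padded with zeros if necessary. Then

$$\|J\|_F^2=\mathbb E\langle h(Z),JZ\rangle\le\mathbb E\Big(\sum_{i\le k}s_i^2G_i^2\Big)^{1/2}.$$

The right side is concave and symmetric in $(s_i^2)_i$. It does not decrease when each $s_i^2$ is replaced by $\|J\|_F^2/k$, so it is at most $b_k\|J\|_F$. ∎

**Lemma 2.** *We have $kV^2\le\log\det(I+\Sigma)\le t^2$. For $k\ge2$, we also have $V^2\le1-e^{-t^2/(k-1)}$.*

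*Proof.* Let $Y=\delta+Z$ with $Z$ independent of $\theta$, so that $V=\mathbb E\langle\theta,f(Y)\rangle$. Let $Q=\mathcal N(\mathbb E\delta,I+\Sigma)$. The relative entropy of the law of $(\theta,Y)$ with respect to $\operatorname{Law}(\theta)\otimes Q$ is

$$H=\mathbb E\,\mathrm{KL}\big(\mathcal N(\delta,I)\,\|\,Q\big)=\tfrac12\log\det(I+\Sigma)\le t^2/2.$$

Put $\psi(a)=\log\mathbb Ee^{a\theta_1}$, which increases for $a\ge0$. Since $\|f\|\le1$, the Donsker–Varadhan inequality gives $aV\le H+\psi(a)$ for $a\ge0$. Taking $a=kV$ and using (3) proves the first claim.

The function $a\mapsto\mathbb Ee^{\langle a,\theta\rangle}$ on $\mathbb R^k$ equals its own Laplacian. In radial form this reads $\psi''+(\psi')^2+(k-1)\psi'/a=1$. As $\psi''>0$, we get $a\ge(k-1)\psi'/(1-(\psi')^2)$. For $0<v<V$, choose $a$ with $\psi'(a)=v$. Then

$$H\ge av-\psi(a)=\int_0^v(\psi')^{-1}(y)\,dy\ge-\frac{k-1}2\log(1-v^2).$$

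Letting $v\uparrow V$ proves the second claim. ∎

**Parts (a) and (c).** Lemma 2 proves (a). For (c), let $f(z)$ be the normalized vector of the first $k$ coordinates of $z$, viewed in $U$ and defined arbitrarily where they vanish. By symmetry, $\mathbb E[GG^\top/\|G\|]=(\mu_k/k)I_k$. Hence $W_U(0,r)/r\to\mathbb E\|J_g(0)^\top\theta\|=\mu_k/k$.

**Part (b).** The case $k=1$ follows from Remark 1 and [2], or from Theorem 2. Suppose now that

$$V>b_kt/\sqrt k.\tag{5}$$

We derive a contradiction for large $k$. Below, $O(\cdot)$ hides absolute constants, and $o(\cdot)$ refers to $k\to\infty$, uniformly in $D,t,f,\delta$. The plan is to show that $\delta$ must be almost linear in $\theta$. We then show that, in a suitable Gaussian expansion, the higher-order terms gain less than the linear term loses.

Translating $f$, we may assume $\mathbb E\delta=0$. After this translation, $\|\delta\|\le2t$ and still $\operatorname{tr}\Sigma\le t^2$.

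*Step 1: the radius is bounded and $\Sigma$ is spread out.* By (5), $kV^2>(1-1/k)t^2$. Put $y=t^2/(k-1)$. Lemma 2 and the inequality $1-e^{-y}\le y/(1+y/2)$ give $1+y/2<k^2/(k-1)^2$. Hence

$$t^2<\frac{2(2k-1)}{k-1}\le6.$$

Lemma 2 also gives $\operatorname{tr}\Sigma-\log\det(I+\Sigma)\le t^2-kV^2<t^2/k$. Since $a-\log(1+a)\ge a^2/14$ on $[0,6]$,

$$\operatorname{tr}\Sigma^2\le14t^2/k.\tag{6}$$

*Step 2: $\delta$ is almost linear.* Put

$$A=k\,\mathbb E[\delta\theta^\top],\qquad\lambda=A\theta,\qquad\zeta=\delta-\lambda,\qquad S=AA^\top/k.$$

Then $\mathbb E\zeta=0$, $\mathbb E[\zeta\theta^\top]=0$ and $\Sigma=S+\mathbb E[\zeta\zeta^\top]$. Define $\eta\ge0$ by $\operatorname{tr}S=t^2(1-\eta^2)$. It follows that $\|\zeta\|_{L^2}\le t\eta$.

Let $\varphi_\Gamma$ be the density of $\mathcal N(0,\Gamma)$. For $p:\mathbb R^D\to\mathbb R^k$, put $\|p\|_\Gamma^2=\int\|p\|^2/\varphi_\Gamma$. Define $p_\delta(z)=\mathbb E[\theta\,\varphi_I(z-\delta)]$, and define $p_\lambda$ in the same way. Then $V=\int\langle f,p_\delta\rangle\le\|p_\delta\|_I$. We will use the identity

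$$\int\frac{\varphi_I(z-a)\varphi_I(z-b)}{\varphi_I(z)}\,dz=e^{\langle a,b\rangle}.\tag{7}$$

Let $(\theta',\delta')$ be an independent copy of $(\theta,\delta)$, and put $w=\langle\theta,\theta'\rangle$ and $\omega=\langle\delta,\delta'\rangle$. By (7), $\|p_\delta\|_I^2=\mathbb E[we^\omega]$. We have

$$\mathbb Ew=0,\qquad\mathbb E[w\omega]=\operatorname{tr}S/k,\qquad\mathbb E\omega^2=\operatorname{tr}\Sigma^2,\qquad|\omega|\le4t^2\le24.$$

Splitting at $|w|=k^{-1/4}$ and using (3) and (6),

$$\mathbb E[|w|\omega^2]\le k^{-1/4}\operatorname{tr}\Sigma^2+32t^4e^{-\sqrt k/2}=O(t^2k^{-5/4}).$$

As $e^\omega=1+\omega+O(\omega^2)$, we get $kV^2\le\operatorname{tr}S+O(t^2k^{-1/4})$. Together with (5), this shows $\eta=o(1)$.

By (4), $\|\zeta\|_{L^{16}}=O(t)$. Interpolating with the $L^2$ bound gives $\|\zeta\|_{L^8}=o(t)$. Put

$$s=\|S\|_F,\qquad\nu=s/t,\qquad\epsilon=\sqrt s+\|\zeta\|_{L^8}.$$

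Since $0\preceq S\preceq\Sigma$, (6) gives $\nu=O(k^{-1/2})$. Since $S$ has rank at most $k$, we have $s\ge\operatorname{tr}S/\sqrt k$, and so $t\le2\nu\sqrt k$ for large $k$. In particular $\nu>0$ and $s/k\le2\nu^2/\sqrt k$. Therefore

$$s=o(1),\qquad\epsilon=o(1),\qquad s/k=o(\nu^2),\qquad\epsilon/\sqrt k=o(\nu).\tag{8}$$

*Step 3: the nonlinear part has little effect.* We claim that

$$\|p_\delta-p_\lambda\|_I=O(\epsilon t\eta/\sqrt k).\tag{9}$$

Expanding the exponential in (7) gives

$$\|p_\delta-p_\lambda\|_I^2=\sum_{n\ge2}\frac1{n!}\big\|\mathbb E[\theta\otimes(\delta^{\otimes n}-\lambda^{\otimes n})]\big\|^2,\tag{10}$$

because the terms with $n=0,1$ vanish. For $u\in[0,1]$, put $y=\lambda+u\zeta$ and $T_j=y^{\otimes j}\otimes\zeta$. Differentiating $y^{\otimes n}$ in $u$ shows that the $n$-th tensor in (10) has norm at most $n\sup_u\|\mathbb E[\theta\otimes y\otimes T_{n-2}]\|$.

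For a random vector $X$, write $[X]=\sup_{\|b\|=1}\|\langle b,X\rangle\|_{L^4}$. For any random vector $T$,

$$\|\mathbb E[X\otimes T]\|\le[X]\,\|T\|_{L^{4/3}}.\tag{11}$$

To see this, test against a tensor $(b_i)_i$ with $\sum_i\|b_i\|^2=1$. By the Cauchy–Schwarz and Hölder inequalities,

$$\mathbb E\sum_i\langle b_i,X\rangle T^{(i)}\le\Big\|\sum_i\langle b_i,X\rangle^2\Big\|_{L^2}^{1/2}\|T\|_{L^{4/3}},$$

where $T^{(i)}$ are the coordinates of $T$. The triangle inequality in $L^2$ then gives (11).

We next bound $T_j$. Jensen's inequality in the variable $\|G\|^2/k$ gives

$$\mathbb Ee^{8\|\lambda\|^2}\le\mathbb Ee^{8\|AG\|^2/k}=\det(I-16S)^{-1/2}=O(1),$$

because $s=o(1)$ and $\operatorname{tr}S\le6$. Also $\|y\|\le\max(\|\lambda\|,2t)$ and $\|y\|^j\le2^{-j}\sqrt{j!}\,e^{2\|y\|^2}$. Hence

$$\|T_j\|_{L^{4/3}}\le\|\zeta\|_{L^2}\,\big\|\|y\|^j\big\|_{L^4}=O(t\eta\,2^{-j}\sqrt{j!}).\tag{12}$$

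Write $\theta\otimes y=X+\mathbb E[\theta\otimes\lambda]$. For a $k\times D$ matrix $B$ with $\|B\|_F=1$,

$$\langle B,X\rangle=\Big(\theta^\top BA\theta-\frac{\operatorname{tr}BA}k\Big)+u\langle B^\top\theta,\zeta\rangle.$$

We have $\|BA\|_F\le\|A\|_{\rm op}\le\sqrt{ks}$. Thus (4) and Hölder's inequality give $[X]=O(\epsilon/\sqrt k)$. In the same way, $[y]=O(\epsilon)$. Moreover, $\|\mathbb E[\theta\otimes\lambda]\|=\|A\|_F/k\le t/\sqrt k$. By (11),

$$\|\mathbb E[\theta\otimes y\otimes T_{n-2}]\|\le[X]\,\|T_{n-2}\|_{L^{4/3}}+\frac t{\sqrt k}\|\mathbb ET_{n-2}\|.$$

Here $\mathbb ET_0=0$, and $\|\mathbb ET_j\|\le[y]\,\|T_{j-1}\|_{L^{4/3}}$ for $j\ge1$, again by (11). By (12), the right side is $O(\epsilon t\eta\,2^{-n}\sqrt{n!/k})$. Substituting into (10) and summing $n^24^{-n}$ proves (9).

*Step 4: expansion of the linear part.* Take $\Gamma=I+S$. By the *components* of $p$ we mean the Hermite components of $p/\varphi_\Gamma$ in $L^2(\varphi_\Gamma)$. If

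$$\hat p(\xi):=\int p(z)\,e^{\langle\xi,\Gamma^{-1/2}z\rangle-\|\xi\|^2/2}\,dz=\sum_{n\ge0}P_n[\xi,\dots,\xi]$$

with symmetric $\mathbb R^k$-valued tensors $P_n$, then the component of degree $n$ has norm $\sqrt{n!}\,\|P_n\|$.

Put $v=\Gamma^{-1/2}\xi$ and $q=v^\top Sv$. Differentiating the series in (3) gives

$$\hat p_\lambda(\xi)=e^{-q/2}\,\mathbb E\big[\theta e^{\langle A^\top v,\theta\rangle}\big]=\frac{A^\top v}k\,e^{-q/2}\sum_{j\ge0}\beta_j\frac{(q/2)^j}{j!},\qquad\beta_j=\prod_{i=1}^j\frac k{k+2i}.$$

Multiplying the two series, we obtain

$$\hat p_\lambda(\xi)=\frac{A^\top v}k\Big(1+\sum_{j\ge1}d_j\frac{q^j}{j!}\Big),\qquad d_j=2^{-j}\sum_{i=0}^j\binom ji(-1)^{j-i}(\beta_i-1).$$

Since $0\le1-\beta_i\le i(i+1)/k$, we have $|d_j|\le j(j+1)/k$. Symmetrization does not increase the norm of a tensor, and $\Gamma\succeq I$. So the components of $p_\lambda$ of degree at least two have total norm at most

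$$\frac t{\sqrt k}\sum_{j\ge1}\frac{j(j+1)}k\,\frac{\sqrt{(2j+1)!}}{j!}\,s^j=O\Big(\frac t{\sqrt k}\cdot\frac sk\Big).\tag{13}$$

Here we used $\sqrt{(2j+1)!}/j!\le2^j\sqrt{2j+1}$ and $s=o(1)$.

The component of degree one has squared norm $\operatorname{tr}(S\Gamma^{-1})/k=t^2(1-\Delta)/k$, where $\Delta=\eta^2+\operatorname{tr}(S^2\Gamma^{-1})/t^2$. For large $k$,

$$0<\eta^2+\nu^2/2\le\Delta\le\eta^2+\nu^2=o(1).\tag{14}$$

*Step 5: conclusion.* The function $p_\delta$ has no component of degree zero. It has the same component of degree one as $p_\lambda$, since $\mathbb E[\theta\zeta^\top]=0$. Also $\varphi_\Gamma\ge(\det\Gamma)^{-1/2}\varphi_I\ge e^{-3}\varphi_I$, so (9) holds in the norm $\|\cdot\|_\Gamma$ too.

By (9) and (13), the components of $p_\delta$ of degree at least two have total norm $t\rho/\sqrt k$ with $\rho=O(\epsilon\eta+s/k)$. By (8) and (14),

$$\rho^2+\rho/\sqrt k=o(\eta^2+\eta\nu+\nu^2)=o(\Delta).$$

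Apply Lemma 1 to $f(\Gamma^{1/2}\,\cdot)$. It shows that the degree-one Hermite component of $f$ in $L^2(\varphi_\Gamma)$ has norm $b_k-a$ for some $a\in[0,b_k]$. The other Hermite components of $f$ have total squared norm at most $1-(b_k-a)^2\le1/k+2a$. By orthogonality and the Cauchy–Schwarz inequality, for large $k$,

$$\begin{aligned}\frac{\sqrt k\,V}t&\le(b_k-a)\sqrt{1-\Delta}+\rho\big(k^{-1/2}+\sqrt{2a}\big)\\&\le b_k-\frac\Delta4+\Big(\rho\sqrt{2a}-\frac a2\Big)+\frac\rho{\sqrt k}\\&\le b_k-\frac\Delta4+\rho^2+\frac\rho{\sqrt k}<b_k.\end{aligned}$$

This contradicts (5). ∎

### A.2 Proof of Theorem 2

Let $q=\log2/\log(\pi/2)$, the exponent conjugate to $p_*$. Alzer and Qiu [15] proved that, for $a,b\ge0$,

$$\frac2\pi\int_0^{\pi/2}\sqrt{a^2\cos^2\phi+b^2\sin^2\phi}\,d\phi\le\Big(\frac{a^q+b^q}2\Big)^{1/q}.\tag{15}$$

For $a\in[0,\infty)^n$ and independent standard normal $Z_i$, put $N(a)=\sqrt{\pi/2}\;\mathbb E(\sum_ia_i^2Z_i^2)^{1/2}$. We show by induction that $N(a)\le\|a\|_q$. For $n=1$ there is equality. For $n=2$, polar coordinates show that $N(a_1,a_2)$ is $\pi/2$ times the left side of (15), and $2^{1/q}=\pi/2$.

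For $n>2$, we may assume that all $a_i$ are positive. Let $B=\operatorname{diag}(a_1,\dots,a_{n-1})$, $Z'=(Z_1,\dots,Z_{n-1})$ and $c=N(a_1,\dots,a_{n-1})$. With an independent $G\sim\mathcal N(0,I_{n-1})$,

$$\|BZ'\|=\sqrt{\pi/2}\;\mathbb E_G|\langle BG,Z'\rangle|=\int c\,|\langle e,Z'\rangle|\,dP(e).$$

Here the probability measure $P$ is the law of $BG/\|BG\|$ under the weight $\|BG\|/\mathbb E\|BG\|$. Each $\langle e,Z'\rangle$ is standard normal and independent of $Z_n$. Jensen's inequality for the convex function $y\mapsto(y^2+a_n^2Z_n^2)^{1/2}$ gives

$$N(a)\le N(c,a_n)\le(c^q+a_n^q)^{1/q}\le\|a\|_q.$$

Now take a singular value decomposition $J_g(x)=\sum_is_iu_iv_i^\top$. For every $a\ge0$,

$$\sum_ia_is_i=\mathbb E\Big\langle f(x+Z),\sum_ia_i\langle v_i,Z\rangle u_i\Big\rangle\le\sqrt{2/\pi}\,N(a)\le L\|a\|_q.$$

Duality proves the claim for $p_*$, and hence for all larger $p$.

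For sharpness, take the encoder of Theorem 1(c) with $k=2$. Its Jacobian at $0$ has two singular values equal to $L_2=(\pi/4)L$. Its Schatten $p$-norm is $2^{1/p}(\pi/4)L$, which exceeds $L$ when $p<p_*$. ∎

### A.3 Proof of Theorem 3

The objective in (2) is continuous and at most $1-(1-\|m\|)\|v\|$, so the maximum exists. We have $\Psi_0(m,u)=\langle u,m\rangle$. Also $|\Psi_t-\Psi_{t'}|\le\mathbb E|\Lambda_t-\Lambda_{t'}|$, so $\Psi_t$ is continuous in $t$. For $t>t'$, the variable $\Lambda_t$ has the law of $\Lambda_{t'}$ times an independent factor of mean one. By Jensen's inequality, $\Psi_t$ is nonincreasing in $t$.

(a) Let $\|\delta\|=t>0$ and $\Lambda(z)=e^{\langle\delta,z\rangle-t^2/2}$. Then $\Lambda(Z)$ has the law of $\Lambda_t$, and $g(x+\delta)=\mathbb E[\Lambda(Z)f(x+Z)]$. For every $v$,

$$\langle u,g(x+\delta)\rangle=\langle v,m\rangle-\mathbb E\langle f(x+Z),v-\Lambda(Z)u\rangle\ge\langle v,m\rangle-\mathbb E\|v-\Lambda_tu\|.\tag{16}$$

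Thus $\langle u,g(x+\delta)\rangle\ge\Psi_t(m,u)$. This proves the guarantee for $t<R$.

Since $\Lambda_t$ has no atoms, dominated convergence shows that the objective in (2) is differentiable. A maximizer $v$ therefore satisfies

$$m=\mathbb E\frac{v-\Lambda_tu}{\|v-\Lambda_tu\|}.\tag{17}$$

Define $\tilde f(x+z)=(v-\Lambda(z)u)/\|v-\Lambda(z)u\|$, with any unit value on the null set where the denominator vanishes. By (17), its smoothing equals $m$ at $x$, and it gives equality in (16). If $t>R$, then $\Psi_t(m,u_j)\le\tau_j$ for some $j$. Taking $u=u_j$ gives the required encoder. We may also set $\tilde f=f$ on the finite support set, which preserves prototypes computed from $f$ and does not affect the smoothing.

(b) The radius $\gamma/L$ is valid for every encoder, so (a) gives $R\ge\gamma/L$. Next,

$$\mathbb E\|v-\Lambda_tu\|\le\big(\|v-u\|^2+e^{t^2}-1\big)^{1/2}.$$

Substituting this into (2) and maximizing over $v$ gives

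$$\Psi_t(m,u)\ge\langle u,m\rangle-\sqrt{(1-\|m\|^2)(e^{t^2}-1)}.$$

The second estimate follows.

(c) The minimum value $\Psi_t(m,u)$ is attained by an encoder, so it is at least the right side of (1). More precisely, restricting (2) to $v\in\mathbb Ru$ gives the one-dimensional problem with mean $\langle u,m\rangle$. By the proof of (a), its extremal encoder is a sign function of $\langle\delta,z\rangle$ minus a threshold, so its value is exactly the right side of (1).

If $t>0$ and $m\notin\mathbb Ru$, then (17) shows that no maximizer lies on $\mathbb Ru$. In that case $\Psi_t(m,u)$ strictly exceeds the right side of (1). For unit-norm prototypes, $\tau_j=0$. At $t=\Phi^{-1}((1+\gamma)/2)$, the right side of (1) is nonnegative for every $u_j$, and it is positive for smaller $t$. Both claims now follow, the strict one by continuity in $t$. ∎

### A.4 Proof of Theorem 4

Let $z_1,\dots,z_K$ be reachable embeddings assigned to different classes with margin at least $\gamma$. The open balls of radius $\gamma$ about them are disjoint, so $\|z_i-z_j\|\ge2\gamma$ for $i\ne j$.

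The Sudakov–Fernique inequality states that, of two centered Gaussian vectors, the one whose increments all have at least as large a variance has at least as large an expected maximum. Apply it to $(\langle G,z_i\rangle)_i$ with $G\sim\mathcal N(0,I_d)$, and to $K$ independent $\mathcal N(0,2\gamma^2)$ variables. With Theorem 1(a), it gives

$$\sqrt2\,\gamma M_K\le\mathbb E\max_i\langle G,z_i\rangle\le\mu_dW_{\mathbb R^d}(x,t)\le t.$$

For the converse, take $D=d=k=\lceil8\log K\rceil$. By (3), a cap $\{\langle\theta,c\rangle\ge1/2\}$ has measure at most $e^{-k/8}\le1/K$. We can therefore choose greedily $K$ unit prototypes at pairwise distances at least $1$.

Let $x=0$ and $f(z)=z/\|z\|$. For a unit vector $c$, put $Y=tc+Z$. Completing the square gives, for $a>0$,

$$\mathbb E\big[Ye^{-a\|Y\|^2}\big]=\frac{tc}{1+2a}\,\mathbb Ee^{-a\|Y\|^2}=tc\;\mathbb Ee^{-a(\|Y\|^2+\chi)},$$

where $\chi$ is an independent chi-squared variable with two degrees of freedom. Integrate against $(\pi a)^{-1/2}\,da$ and apply Jensen's inequality. This yields $g(tc)=h\,c$ with

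$$h=t\,\mathbb E(\|Y\|^2+\chi)^{-1/2}\ge\frac t{\sqrt{k+2+t^2}}.$$

The margin of $hc_i$ is $h\min_{j\ne i}\|c_i-c_j\|/2\ge h/2$. It is at least $\gamma$ when $t^2=4\gamma^2(k+2)/(1-4\gamma^2)$. Since $\gamma\le1/4$ and $k+2\le13\log K$, this value satisfies $t\le9\gamma\sqrt{\log K}$. ∎

### A.5 Proof of Corollary 5

The function $F(c)=\sup_{\|\delta\|\le t}\langle c,g(x+\delta)\rangle$ is $1$-Lipschitz, because $\|g\|\le1$. By Theorem 1(a), its mean over the unit sphere is at most $t/\sqrt d$. Every $1$-Lipschitz function on the unit sphere of $\mathbb R^d$ satisfies $\mathbb P(F\ge\mathbb EF+y)\le e^{-(d-2)y^2/2}$ for $y\ge0$ [16]. Taking $y=\sqrt{2\log(1/\alpha)/(d-2)}$ proves the claim. ∎
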